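\documentclass[twoside]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Can}{\mathcal{C}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\opn}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\SN}{\Sigma^{\le N}}

\title{Minimum-Norm Uniform Matrix Product States\\
Recover Weighted Automata from Strings of Bounded Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uniform matrix product states (u-MPS) trained on short strings can generalize to
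much longer ones, even when the bond dimension is so large that the data do not
determine the model. We show that weight decay is enough to force this behavior.
Suppose a u-MPS agrees with a weighted automaton on all strings of length at most
$N$, and has the least Euclidean parameter norm among models of its size that do.
If $N$ exceeds an explicit threshold independent of the bond dimension, then the
model is a minimal realization of the automaton padded with zeros, and is exact
at every length. For a regular language with $q$ states over $d$ letters, the
threshold is $O(q^2\log(2dq))$. The same conclusion holds for every local
minimizer whose operator norms are not exponentially large in $N$. With a larger
explicit threshold, gradient flow with weight decay takes every exact fit within
a given norm bound to the target, in the limit of vanishing decay. For real Born
machines, whose data contain no signs, we obtain analogous results for targets
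with rational parameters and fits of bounded norm, with a threshold that is not
explicit but is still independent of the bond dimension.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A recurrent model defines predictions at all lengths, but sees only finitely many
of them in training. \citet{miller2021} found that the \emph{uniform matrix
product state} (u-MPS), a recurrent tensor network, bridges this gap unusually
well. Their models were trained on strings of length at most 15 from small
regular languages, and for most of these languages they went on to generate
grammatical strings of length 30 with high probability.

The classical theory of weighted automata does not account for this. It says that
a model with $D$ states and a target with $k$ states agree everywhere if they
agree on strings shorter than $D+k$ \citep{carlyle1971,berstel2011}. The
experiments used $D=20$ and $D=50$, which is enough for a model to fit the
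training strings, count past the longest of them, and then go wrong. At any
training length, a wide enough model has such solutions. A guarantee that holds
at every width must therefore depend on which solution is selected.

In this work we study the most common selection rule, a penalty on the sum of
squared parameters. This penalty makes no reference to rank, and an extra state
can be added at arbitrarily small cost. One might expect it to favor small
automata only approximately. We prove that it selects the correct automaton
\emph{exactly}, at a finite training length, however many states are available.

\paragraph{Summary of Contributions}
Our results concern real u-MPS fitted to all strings of length at most $N$. None
of the thresholds on $N$ depends on the bond dimension.
Theorem~\ref{thm:local} shows that, for any target with $k$ states, every local
minimizer of the norm among exact fits is the target once $N$ is of order
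$k\log(2\kappa)$. Here $\kappa$ is a condition number that involves a bound on
the operator norms of the model. For global minimizers this bound is automatic.
Theorem~\ref{thm:critical} shows that, under the same bound and with $N$
polynomial in $k$ and $\kappa$, all nearly fitting critical points of the weakly
penalized loss are close to the target. This gives a convergence theorem for
gradient flow started at an exact fit.
Theorem~\ref{thm:born} removes the need to know the signs of the amplitudes, for
targets with rational parameters and models of bounded norm. In particular, a
minimum-norm Born machine identifies any nonempty regular language from the list
of its members up to a sufficient length.

\paragraph{Related Work}
The closest results we know are those of \citet{cohen2022,cohen2023}. The latter
prove width-independent extrapolation for linear RNNs with one input and one
output, provided the teacher and the initialization are symmetric and gradient
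flow reaches zero loss. In our terms this is a one-letter alphabet with a
symmetric core and equal boundary vectors, where a moment problem determines the
solution. They need no penalty and only about $2k$ training steps. We allow
arbitrary noncommuting cores, for which an exact fit alone does not imply
extrapolation.

Spectral methods recover weighted automata by factoring Hankel matrices
\citep{balle2012,rabusseau2019}, and identifiability is known for generic u-MPS
of a given bond dimension \citep{czaplinski2019}. Recent general theories of
length generalization use idealized learners whose complexity measure explicitly
charges for size, rank or precision \citep{huang2025,chen2025}. For LSTMs,
\citet{lan2024} give evidence that standard norm penalties do not favor the
correct solution of a formal language task. \citet{boursier2025} show that, near
a manifold of minimizers, small weight decay produces a slow norm-decreasing
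motion along it. Our results identify where weight decay leads for a u-MPS, and
allow the set of fits to be singular.

Norm minimization over changes of basis, and the resulting balance equation, go
back to \citet{kempf1979}. They were applied to linear systems by
\citet{helmke1993} and to tensor networks by \citet{acuaviva2023}. Those works
compare gauge-equivalent models, whereas we must compare models that compute
different functions on unseen strings. Lemma~\ref{lem:borel} is a noncommutative
counterpart of the rationality theorem of \citet{borel1894}.

\section{Background}
\label{sec:background}

Let $\Sigma$ be an alphabet of size $d$, let $\SN$ be the strings of length at
most $N$, and let $\varepsilon$ be the empty string. We write $\norm{\cdot}$ for
the Euclidean or Frobenius norm and $\opn{\cdot}$ for the operator norm. For a
family of matrices $B=(B_c)_{c\in\Sigma}$ we set
$\norm{B}^2=\sum_c\norm{B_c}^2$ and $B(s_1\cdots s_n)=B_{s_1}\cdots B_{s_n}$.
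The product of a family with a single matrix is taken letter by letter.
Logarithms are natural.

A \emph{weighted finite automaton} (WFA) $(\alpha,A,\omega)$ computes
$f(s)=\alpha^TA(s)\omega$, and is called a realization of $f$. The least
dimension $k$ of a realization is the \emph{rank} of $f$. A realization has this
dimension exactly when the vectors $A(v)\omega$ span its state space and the
vectors $A(u)^T\alpha$ do too. Any two such minimal realizations are related by a
\emph{gauge transformation}
\begin{equation}
\label{eq:gauge}
G\cdot(\alpha,A,\omega)=(G^{-T}\alpha,\ GAG^{-1},\ G\omega)
\end{equation}
with $G$ invertible \citep{berstel2011}.

Throughout, the target $f$ is a nonzero function of finite rank $k$, with minimal
realization $(\alpha,A,\omega)$. List all strings by length, breaking ties
alphabetically, and keep $v$ if $A(v)\omega$ is independent of the vectors kept
so far. This gives strings $v_1=\varepsilon,v_2,\dots,v_k$. The same procedure
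for $\alpha^TA(u)$ gives $u_1=\varepsilon,u_2,\dots,u_k$. Let $\ell$ be the
greatest length of these strings. The spans grow with each length until they are
full, so $\ell\le k-1$. The Hankel block $H=(f(u_iv_j))_{i,j}$ is invertible, and
we write $\sigma$ for its least singular value. We fix the gauge in which
$A(v_j)\omega$ is the $j$th coordinate vector. The rows of $H$ are then
$\alpha^TA(u_i)$.

\section{Uniform MPS}
\label{sec:umps}

A u-MPS of bond dimension $D$ is a triple $\theta=(\beta,B,\gamma)$ with
$\beta,\gamma\in\R^D$ and $B_c\in\R^{D\times D}$. Its amplitudes and norm are
\[
g_\theta(s)=\beta^TB(s)\gamma,\qquad
\norm{\theta}^2=\norm{\beta}^2+\norm{B}^2+\norm{\gamma}^2 .
\]
It is thus a WFA, or equivalently a linear second-order RNN
\citep{rabusseau2019,srinivasan2020}. We call $\theta$ an \emph{$N$-fit} if
$g_\theta=f$ on $\SN$. The \emph{gain} of $\theta$ is defined by
\[
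\gain(\theta)^2=\max\Big\{1,\ \opn{\beta\beta^T+\textstyle\sum_cB_c^TB_c},\
\opn{\gamma\gamma^T+\sum_cB_cB_c^T}\Big\}.
\]
It is at most $\max\{1,\norm{\theta}\}$, and can be much smaller when $D$ is
large. Given a bound $\rho\ge1$ on the gain, our condition number is
\begin{equation}
\label{eq:kappa}
\kappa=\max\{1,\ k\rho^{2\ell+2}/\sigma\}.
\end{equation}

The $k$-dimensional realizations of $f$ form a closed set, so one of them,
$\theta_\star$, has least norm. It is unique up to an orthogonal change of basis
(Lemma~\ref{lem:balance}). Let $\Can_D(f)$ be the set of models obtained by
padding $\theta_\star$ with zeros to dimension $D$ and applying an orthogonal
change of basis. Each of these computes $f$ on all strings and uses only $k$ of
its $D$ dimensions.

\subsection{Born Machines}

A Born machine gives the string $s$ a probability proportional to
$g_\theta(s)^2$. We consider two losses, one for observed amplitudes and one for
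observed counts or frequencies:
\begin{align}
\label{eq:square}
\Loss_y(\theta)&=\sum_{s\in\SN}(g_\theta(s)-y_s)^2,
 & y^\star_s&=f(s),\\
\label{eq:born}
\Loss_y(\theta)&=\sum_{s\in\SN}\big(g_\theta(s)^2-y_s\log g_\theta(s)^2\big),
 & y^\star_s&=f(s)^2 .
\end{align}
Here $y$ is the data and $y^\star$ is its noiseless value. In \eqref{eq:born} we
require $y_s\ge0$, with $y_s=0$ whenever $f(s)=0$, and omit the logarithm when
$y_s=0$. With $Z=\sum_{s\in\SN}g_\theta(s)^2$ and $Y=\sum_sy_s$, this loss equals
\[
-\sum_sy_s\log\big(g_\theta(s)^2/Z\big)+\big(Z-Y\log Z\big).
\]
The first part is the negative log likelihood of the Born distribution on $\SN$.
The second fixes the overall scale, which weight decay would otherwise send to
zero.

\section{Minimum Norm and Length Generalization}
\label{sec:main}

A bound on the gain does not by itself identify the target. For any $N$, take the
direct sum of $\theta_\star$ with a path of $N+1$ unit-weight edges labeled $c$.
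This is an $N$-fit with gain at most $\sqrt2\gain(\theta_\star)$, and its
amplitude on $c^{N+1}$ is wrong by 1. Our first theorem says that, for large $N$,
a wrong fit of bounded gain can always be made slightly cheaper.

\begin{theorem}
\label{thm:local}
Let $f\neq0$ have rank $k$, let $\rho\ge1$, and suppose
\[
N\ \ge\ 2\ell+3+6k\log(2\kappa).
\]
For every $D$, if $\theta$ is a local minimizer of $\norm{\theta}$ among $N$-fits
of bond dimension $D$ and $\gain(\theta)\le\rho$, then $\theta\in\Can_D(f)$. In
particular $g_\theta=f$ on all of $\Sigma^*$. If
$\rho\ge\norm{\theta_\star}$ and $D\ge k$, then the set of global minimizers is
exactly $\Can_D(f)$.
\end{theorem}

Thus, for a fixed target, a local minimizer that fails to generalize must have
gain $e^{\Omega(N)}$.

The proof is in Appendix~\ref{app:local}. It divides the bond space into
orthogonal layers, according to the length of the strings needed to reach them.
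At a local minimum, the squared weights obey a conservation law: the weight
leaving the first $i$ layers equals the weight returning to them plus the readout
weight beyond them. Transitions into directions that the data cannot see must
also vanish. Together these facts show that weight can pass to a new layer only
in proportion to the growth of a certain $k\times k$ log-determinant. The total
growth is at most $2k\log\kappa$, whatever the value of $D$, and this forces the
layers to end.

\begin{corollary}
\label{cor:regular}
Let $f$ be the indicator of a nonempty language accepted by a deterministic
automaton with $q$ states. There is $N_0=O(q^2\log(2dq))$ such that, for all
$N\ge N_0$ and $D\ge q$, every minimum-norm $N$-fit computes $f$ on all strings.
\end{corollary}

\begin{proof}
The automaton gives a realization of squared norm at most $\rho^2=dq+q+1$, which
bounds the squared gain of a global minimizer. We have $\ell+1\le k\le q$. Since
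$H$ is an invertible matrix of zeros and ones,
$\sigma\ge|\det H|/\opn{H}^{k-1}\ge k^{1-k}$. Hence
$\kappa\le q^q(dq+q+1)^q$, and Theorem~\ref{thm:local} applies.
\end{proof}

The threshold cannot depend on the rank alone. For $k=1$, the next example shows
that its dependence on $\kappa$ is optimal up to a factor $\log\log\kappa$.

\begin{proposition}
\label{prop:lower}
For each $N\ge1$ there is a target of rank one, with $\log\kappa=O(N\log(2N))$ at
$\rho=\norm{\theta_\star}$, that is not computed by any minimum-norm $N$-fit of
bond dimension $D>N$.
\end{proposition}

\begin{proof}
Let $\Sigma=\{c\}$ and $f(c^n)=a^n$, where $a^2=8(N+1)(2N)^N$. Then
$\kappa=a^2+2$. The core of any realization has $a$ as an eigenvalue, so its
squared norm is at least $a^2$. On a basis $e_0,\dots,e_N$, put
$B_ce_j=a(2N)^{-1/2}e_{j+1}$ for $j<N$, $B_ce_N=0$, $\gamma=te_0$ and
$\beta_j=(2N)^{j/2}/t$. This is an $N$-fit. For the best $t$, its squared norm is
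$a^2/2+2(\sum_{j\le N}(2N)^j)^{1/2}<a^2$.
\end{proof}

\section{Training with Weight Decay}
\label{sec:training}

In practice one descends the penalized objective
$\Loss_y(\theta)+\lambda\norm{\theta}^2$. Its critical points need not be exact
fits or local minima. The set of fits can also be singular, so
Theorem~\ref{thm:local} does not describe their limits. We treat them by a
separate argument, and then turn to the signs that a Born machine cannot observe.

\subsection{Critical Points}

Write $\err(\theta)=\max_{s\in\SN}|g_\theta(s)-f(s)|$.

\begin{theorem}
\label{thm:critical}
Let $f\ne0$ have finite rank, let $\rho\ge1$, let $\Loss$ be either
\eqref{eq:square} or \eqref{eq:born}, and suppose
\begin{equation}
\label{eq:N1}
N\ \ge\ 2\ell+1+144(\ell+1)^4\kappa^6 .
\end{equation}
For every $\xi>0$ there is $\delta>0$, independent of $D$, with the following
property. Let $0<\lambda\le\delta$ and $\max_s|y_s-y^\star_s|\le\lambda$. Then
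every critical point $\theta$ of $\Loss_y+\lambda\norm{\cdot}^2$ with
$\gain(\theta)\le\rho$ and $\err(\theta)\le\delta$ satisfies
$\dist(\theta,\Can_D(f))\le\xi$.
\end{theorem}

We prove this in Appendix~\ref{app:critical}. The condition on $y$ allows
sampling error. If $f^2$ is a probability distribution, the empirical frequencies
of $m$ samples satisfy it for $\lambda=m^{-1/3}$ with probability tending to one.

\begin{corollary}
\label{cor:flow}
In the setting of Theorem~\ref{thm:critical}, let $\theta_0$ be any $N$-fit with
$\norm{\theta_0}\le\rho$. For $\lambda>0$, gradient flow on
$\Loss_{y^\star}+\lambda\norm{\cdot}^2$ from $\theta_0$ converges to a point
$\theta_\lambda$. As $\lambda\to0$, $\dist(\theta_\lambda,\Can_D(f))\to0$
uniformly in $D$ and $\theta_0$. Hence $g_{\theta_\lambda}(s)\to f(s)$ for every
$s\in\Sigma^*$.
\end{corollary}

\begin{proof}
The point $\theta_0$ minimizes $\Loss_{y^\star}$, and the penalized objective
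decreases along the flow. So the flow keeps $\norm{\theta}\le\rho$ and
$\Loss_{y^\star}(\theta)-\Loss_{y^\star}(\theta_0)\le\lambda\rho^2$. For
\eqref{eq:born}, each amplitude with $y_s^\star>0$ stays away from zero and keeps
its sign. The trajectory therefore lies in a compact set on which the objective
is analytic, and such a trajectory converges to a critical point
\citep{lojasiewicz1984}. The bound on the loss gives
$\err(\theta_\lambda)\to0$ uniformly, so Theorem~\ref{thm:critical} applies.
\end{proof}

\subsection{Unknown Signs}

The results so far apply to a Born machine whose amplitudes on $\SN$ have the
signs of $f$. For a language indicator, this means that they are nonnegative. In
general, the minimizers of \eqref{eq:born} with noiseless data satisfy only
$g_\theta^2=f^2$ on $\SN$. We call these \emph{Born $N$-fits}. They can have
doubly exponentially many sign patterns as $N$ grows. We show that a norm bound
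leaves only finitely many, each of which comes from a WFA.

\begin{theorem}
\label{thm:born}
Let $f\ne0$ be a real multiple of a function computed by a WFA with rational
entries, and let $\rho\ge1$. There is $N_1=N_1(f,\rho)$ such that the following
hold for all $N\ge N_1$, all $D$, and all Born $N$-fits $\theta_0$ with
$\norm{\theta_0}\le\rho$.
\begin{enumerate}
\item[(a)] If $\theta_0$ is a local minimizer of the norm among Born $N$-fits,
then $g_{\theta_0}^2=f^2$ on all of $\Sigma^*$.
\item[(b)] For the loss \eqref{eq:born}, gradient flow on
$\Loss_{y^\star}+\lambda\norm{\cdot}^2$ from $\theta_0$ converges to a point
$\theta_\lambda$, and $g_{\theta_\lambda}(s)^2\to f(s)^2$ for every
$s\in\Sigma^*$ as $\lambda\to0$.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:born}, gives no explicit value of $N_1$. Taking
$\rho\ge\norm{\theta_\star}$ covers all global minimizers when $D\ge k$. For a
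nonempty regular language $L$, the noiseless data are simply the members of $L$
of length at most $N$, each listed once. For $N\ge N_1$, a minimum-norm Born fit
is then uniform on $L\cap\Sigma^n$ at every length $n$ where this set is
nonempty, and gives zero weight to all strings outside $L$.

\section{Conclusion}

We have shown that minimizing the Euclidean norm of a u-MPS, subject to fitting
all strings up to a sufficient length, recovers any weighted automaton exactly.
The length needed depends on the target and not on the bond dimension. The
minimal automaton can then be read off by discarding the unused directions, which
gives one setting where the extraction of grammatical structure proposed by
\citet{miller2021} is immediate.

Several parts of their experiments remain unexplained. We use an explicit
penalty, and we do not show that training from a random initialization reaches a
fit of bounded norm. Our data cover all strings up to length $N$, and we give no
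polynomial sample bound. We also normalize jointly over these lengths, so
separate normalization of each length is not covered, and neither is the training
on a single length used for Motzkin strings. Finally, we do not know whether the
bound on the gain can be removed, or whether Theorem~\ref{thm:critical} holds at
the shorter length of Theorem~\ref{thm:local}.

\appendix

\section{Balance and Reachable Subspaces}
\label{app:tools}

Call $\theta$ \emph{balanced} if
$\beta\beta^T+\sum_cB_c^TB_c=\gamma\gamma^T+\sum_cB_cB_c^T$. Let $\Gamma$ be an
orthogonal projector and $\Gamma^\perp=I-\Gamma$. Taking the trace against
$\Gamma$ and cancelling $\norm{\Gamma B\Gamma}^2$ gives the conservation law
\begin{equation}
\label{eq:flow}
\norm{\Gamma\beta}^2+\norm{\Gamma^\perp B\Gamma}^2
=\norm{\Gamma\gamma}^2+\norm{\Gamma B\Gamma^\perp}^2 .
\end{equation}
The next lemma is the standard argument of \citet{kempf1979}.

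\begin{lemma}
\label{lem:balance}
The model $\theta_\star$, all local minimizers of the norm among $N$-fits, and
all critical points of $\Loss_y+\lambda\norm{\cdot}^2$ with $\lambda>0$ are
balanced. Every balanced minimal realization of $f$ equals $\theta_\star$ up to
an orthogonal change of basis.
\end{lemma}

\begin{proof}
Gauge transformations preserve $g_\theta$. For symmetric $Y$, the derivative of
$\phi(t)=\norm{e^{tY}\cdot\theta}^2$ at $0$ is
$2\Tr\big(Y(\gamma\gamma^T+\sum_cB_cB_c^T-\beta\beta^T-\sum_cB_c^TB_c)\big)$.
This proves the first claim. For the second, the polar decomposition reduces us
to the case where $\theta$ and $e^Y\cdot\theta$ are both balanced, so that
$\phi'(0)=\phi'(1)=0$. In an orthonormal eigenbasis of $Y$, each entry of
$\theta$ is multiplied by some $e^{t\mu}$. Thus $\phi$ is strictly convex unless
$\mu=0$ for every nonzero entry, and in that case $e^Y\cdot\theta=\theta$.
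\end{proof}

Now let $\theta$ have gain at most $\rho$. Then $\norm{\beta}$, $\norm{\gamma}$
and $\opn{B_c}$ are at most $\rho$, and for any matrix $M$,
\begin{equation}
\label{eq:gain}
\norm{BM}\le\rho\norm{M},\qquad \norm{MB}\le\rho\norm{M}.
\end{equation}
Let $V_i$ be the span of $\{B(v)\gamma:|v|\le i\}$, with $V_{-1}=0$, and let
$\Pi_i$ be the orthogonal projector onto it. The $i$th \emph{layer} $F_i$ is the
range of $\Lambda_i=\Pi_i-\Pi_{i-1}$. Note that $B_cV_i\subseteq V_{i+1}$.

Let $\iota$ be the $D\times k$ matrix with columns $B(v_j)\gamma$, let $O$ be the
$k\times D$ matrix with rows $\beta^TB(u_j)$, and put $\pi=H^{-1}O$. Then
\begin{equation}
\label{eq:norms}
\norm{\iota}\le\sqrt k\,\rho^{\ell+1},\qquad
\norm{\pi}\le\sqrt k\,\rho^{\ell+1}/\sigma,\qquad
\norm{\iota}\norm{\pi}\le\kappa .
\end{equation}
The map $\pi$ translates states of the model into states of the target. We write
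$J_i=V_i\cap\ker\pi$.

\begin{lemma}
\label{lem:fit}
Let $\theta$ be an $N$-fit with $N\ge2\ell+1$. Then $\pi\iota=I$ and
$\pi\gamma=\omega$, and for $x\in V_i$:
\begin{enumerate}
\item[(a)] $\beta^TB(u)x=\alpha^TA(u)\pi x$ if $i\le N-\ell$ and $|u|\le N-i$;
\item[(b)] $\pi B_cx=A_c\pi x$ if $i\le N-\ell-1$. For such $i$ we therefore have
$B_cJ_i\subseteq J_{i+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $|v|\le N-\ell$, then $OB(v)\gamma=(f(u_jv))_j=HA(v)\omega$, so
$\pi B(v)\gamma=A(v)\omega$. Taking $v=v_j$ gives the first two identities.
Parts (a) and (b) follow for $x=B(v)\gamma$, and then for all $x\in V_i$ by
linearity.
\end{proof}

\section{Proof of Theorem~\ref{thm:local}}
\label{app:local}

Let $\theta$ be a local minimizer as in the theorem. We first show that it spends
no weight on transitions that the data cannot detect.

\begin{lemma}
\label{lem:free}
For $0\le i\le N-\ell-1$ and $c\in\Sigma$, the space $B_cF_i$ is orthogonal to
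$J_{i+1}$. Hence it lies in the range of $\Pi_{i+1}\pi^T$.
\end{lemma}

\begin{proof}
Take $x\in F_i$, $z\in J_{i+1}$ and $t\in\R$. Let $\theta'=(\beta,B',\gamma)$ be
obtained by adding $tzx^T$ to $B_c$. Telescoping the matrix product gives
\[
g_{\theta'}(s)-g_\theta(s)
=t\sum_{s=ucv}\big(\beta^TB(u)z\big)\big(x^TB'(v)\gamma\big).
\]
Let $|s|\le N$. If $|v|\ge i$, then $|u|\le N-i-1$, and the first factor vanishes
by Lemma~\ref{lem:fit}(a). If $|v|<i$, then
$B'(v)\gamma=B(v)\gamma\in V_{i-1}$, because $B'$ and $B$ agree on $V_{i-1}$, and
the second factor vanishes. So $\theta'$ is an $N$-fit for every $t$, and local
minimality gives $z^TB_cx=0$. The orthogonal complement of $J_{i+1}$ in $V_{i+1}$
is the range of $(\pi\Pi_{i+1})^T$.
\end{proof}

\paragraph{Growth of a determinant.}
Put $S_i=\pi\Pi_i\pi^T$. These $k\times k$ matrices increase with $i$. For
$i\ge\ell$ the range of $\iota$ lies in $V_i$, so
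$\Pi_i\succeq\iota\iota^T/\norm{\iota}^2$. Since $\pi\iota=I$, we get
\[
\norm{\iota}^{-2}I\preceq S_i\preceq\norm{\pi}^2I .
\]
For $i\ge\ell$, let $w_i=\log\det S_{i+1}-\log\det S_i\ge0$. The eigenvalues of
$S_i^{-1}S_{i+1}$ are at least 1 and have product $e^{w_i}$. With
\eqref{eq:norms}, this gives
\begin{equation}
\label{eq:volume}
S_{i+1}\preceq e^{w_i}S_i,\qquad \sum_{i\ge\ell}w_i\le W:=2k\log(2\kappa).
\end{equation}

\paragraph{Decay of the weight in each layer.}
Let $\tau_i=\norm{B\Lambda_i}^2+\norm{\Lambda_i\beta}^2$, and let
$\ell\le i\le N-\ell-2$. Apply \eqref{eq:flow} with $\Gamma=\Pi_i^\perp$. Since
$\gamma\in V_i$ and $B_cV_{i-1}\subseteq V_i$,
\begin{equation}
\label{eq:cut}
\norm{\Lambda_{i+1}\beta}^2+\norm{\Pi_iB\Lambda_{i+1}}^2
\le\norm{\Pi_i^\perp\beta}^2+\norm{\Pi_iB\Pi_i^\perp}^2
=\norm{\Pi_i^\perp B\Lambda_i}^2 .
\end{equation}
A vector $z=\Pi_j\pi^Ta$ with $j\ge i$ has $\norm{z}^2=a^TS_ja$ and
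$\norm{\Pi_iz}^2=a^TS_ia$. By Lemma~\ref{lem:free}, the columns of $B_c\Lambda_i$
have this form with $j=i+1$, and those of $B_c\Lambda_{i+1}$ with $j=i+2$. So by
\eqref{eq:volume}, the right side of \eqref{eq:cut} is at most
$(1-e^{-w_i})\tau_i\le w_i\tau_i$, and the left side is at least
$e^{-w_i-w_{i+1}}\tau_{i+1}$. Therefore
\begin{equation}
\label{eq:decay}
\tau_{i+1}\le w_i\,e^{w_i+w_{i+1}}\,\tau_i .
\end{equation}

To start this recursion, take $x\in F_\ell\cap\ker\pi$. Then $\beta^Tx=0$. Also
$B_cx=0$, since it lies in $J_{\ell+1}$ and is orthogonal to $J_{\ell+1}$. Thus
$\beta\beta^T+\sum_cB_c^TB_c$ vanishes on a subspace of codimension at most $k$
in $F_\ell$. Its trace against $\Lambda_\ell$ is $\tau_\ell$, so
\begin{equation}
\label{eq:start}
\tau_\ell\le k\rho^2 .
\end{equation}

\paragraph{The layers end.}
Growth of the determinant in turn requires weight in the new layer. Each row of
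$O\Lambda_{i+1}$ is either $\beta^T\Lambda_{i+1}$ or
$\beta^TB(u)B_c\Lambda_{i+1}$ with $|u|<\ell$. Its squared norm is therefore at
most $\rho^{2\ell}\tau_{i+1}$. Hence
\begin{equation}
\label{eq:back}
w_i\le\Tr\big(S_i^{-1}(S_{i+1}-S_i)\big)
\le\norm{\iota}^2\norm{\pi\Lambda_{i+1}}^2
\le\kappa^2\rho^{-2}\,\tau_{i+1}.
\end{equation}
Let $m=\lceil3W\rceil$ and $i=\ell+m$. The hypothesis on $N$ gives
$i\le N-\ell-2$. Iterate \eqref{eq:decay}, bound $w_i$ by \eqref{eq:back}, and
bound the other $m$ factors $w_j$ by the inequality of arithmetic and geometric
means. Using \eqref{eq:start} and $k\kappa^2\le e^W$, we obtain
\[
\tau_{i+1}\le e^{2W}\,w_i\,\tau_\ell\prod_{j=\ell}^{i-1}w_j
\le k\kappa^2e^{2W}(W/m)^m\,\tau_{i+1}
\le(e/3)^{3W}\tau_{i+1}.
\]
Since $W>0$, this forces $\tau_{i+1}=0$.

\paragraph{Identification.}
We now have $B_cF_{i+1}=0$, so $V=V_{i+1}$ is invariant under every $B_c$. By
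Lemma~\ref{lem:fit}, the identities $\pi B_c=A_c\pi$ and $\beta^T=\alpha^T\pi$
hold on $V$. Since $\pi\gamma=\omega$, it follows that $g_\theta=f$ on all
strings.

Apply \eqref{eq:flow} to the projector onto $V^\perp$. The right side is zero, so
$\beta\in V$ and $V^\perp$ is invariant too. The block of $B$ on $V^\perp$ can
then be scaled without changing $g_\theta$, so local minimality makes it zero.

Next, $J=V\cap\ker\pi$ is invariant and orthogonal to $\beta$. Apply
\eqref{eq:flow} to the projector onto $J$. The left side is zero, so $J^\perp$ is
invariant and contains $\gamma$. Thus $V\subseteq J^\perp$, which gives $J=0$ and
$\dim V=k$. So $\theta$ is a balanced minimal realization padded with zeros, and
$\theta\in\Can_D(f)$ by Lemma~\ref{lem:balance}.

Finally, let $D\ge k$ and $\rho\ge\norm{\theta_\star}$. The $N$-fits form a closed
set containing $\Can_D(f)$. Global minimizers therefore exist and have gain at
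most $\rho$, so they lie in $\Can_D(f)$. All members of $\Can_D(f)$ have the same
norm, so all are global minimizers. \qed

\section{Proof of Theorem~\ref{thm:critical}}
\label{app:critical}

The layers do not depend continuously on $\theta$, so we cannot use the
perturbations of Lemma~\ref{lem:free} in a limit. We use instead a single
direction that is polynomial in $\theta$. It fixes the boundary vectors and
changes the core by
\[
X=X(\theta)=B-\iota A\pi .
\]
We show that this direction nearly preserves the training amplitudes, and that it
changes the norm at every balanced fit of gain at most $\rho$ outside
$\Can_D(f)$.

\begin{lemma}
\label{lem:tangent}
Let $N\ge2\ell$. On any bounded set of models, the derivative of $g_\theta(s)$ in
the direction $X(\theta)$ is $O(\err(\theta))$ for every $s\in\SN$.
\end{lemma}

\begin{proof}
The derivative is $\sum_{s=ucv}\big(g_\theta(s)-aA_cb\big)$, where the sum is
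over all positions of $s$, $a=\beta^TB(u)\iota$ and $b=\pi B(v)\gamma$. It
suffices to show that $aA_cb=f(s)+O(\err)$. At least one of $|u|,|v|$ is at most
$N-\ell$.

Suppose $|v|\le N-\ell$. Then $b=A(v)\omega+O(\err)$. By the choice of the $v_j$,
we can write $A(cv)\omega=\sum_j\mu_jA(v_j)\omega$ using only $j$ with
$|v_j|\le|v|+1$. For these $j$ we have $|uv_j|\le N$. The $j$th entry of $a$ is
$g_\theta(uv_j)$, so
\[
aA(cv)\omega=\sum_j\mu_jg_\theta(uv_j)=\sum_j\mu_jf(uv_j)+O(\err)
=f(s)+O(\err).
\]
Suppose instead $|u|\le N-\ell$. Then $a=\alpha^TA(u)+O(\err)$. Write
$\alpha^TA(uc)=\sum_j\mu_j\alpha^TA(u_j)$ using only $j$ with $|u_j|\le|u|+1$.
Since $H\pi=O$, we get
$\alpha^TA(uc)b=\sum_j\mu_jg_\theta(u_jv)=f(s)+O(\err)$.
\end{proof}

\begin{lemma}
\label{lem:rigid}
Let $N$ satisfy \eqref{eq:N1}, and let $\theta$ be a balanced $N$-fit of gain at
most $\rho$. If $\langle B,X\rangle=0$, then $\theta\in\Can_D(f)$.
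\end{lemma}

\begin{proof}
Let $Q$ be the orthogonal projector onto the range of $\iota$, which has
dimension $k$ and contains $\gamma$. The matrix $T=\iota\pi$ is an oblique
projector with the same range, and $\opn{T}\le\kappa$. We have $T=Q+K$, where
$K=TQ^\perp=QKQ^\perp$. Define
\[
\Delta=\norm{B-QBQ},\qquad \eta=\norm{Q^\perp BQ},\qquad a=2(\ell+1)\kappa^2 .
\]
By \eqref{eq:flow} with $\Gamma=Q^\perp$,
\begin{equation}
\label{eq:eta}
\norm{Q^\perp\beta}^2+\norm{QBQ^\perp}^2=\eta^2 .
\end{equation}

\emph{Step 1: comparing $X$ with $B-QBQ$.}
Any row vector $z$ satisfies
$\norm{zB_cQ^\perp}\le\eta\norm{z}+\rho\norm{zQ^\perp}$. By induction,
$\norm{\beta^TB(u)Q^\perp}\le(|u|+1)\rho^{|u|}\eta$. Since
$K=\iota H^{-1}OQ^\perp$, this gives $\rho\norm{K}\le(\ell+1)\kappa\eta$.
Lemma~\ref{lem:fit} gives $A=\pi B\iota$, so
\[
X=B-TBT=(B-QBQ)-KBQ-TBK .
\]
By \eqref{eq:gain}, each of $\norm{KBQ}$, $\norm{K^TBQ}$ and $\norm{TBK}$ is at
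most $a\eta/2$. Also
$\langle B,KBQ\rangle=\langle K^TBQ,Q^\perp BQ\rangle$ and
$\langle B,TBK\rangle=\langle QBQ^\perp,TBK\rangle$. With \eqref{eq:eta}, we
conclude that
\begin{equation}
\label{eq:X}
\norm{X}\le\Delta+a\eta,\qquad \langle B,X\rangle\ge\Delta^2-a\eta^2 .
\end{equation}

\emph{Step 2: bounding $\eta$.}
Let $\Gamma_i$ be the orthogonal projector onto $J_i$. For
$\ell+1\le i\le N-\ell-1$, put $o_i=\norm{\Gamma_i^\perp B\Gamma_i}$. Since
$B_cJ_{i-1}\subseteq J_i$ and $X=B$ on $\ker\pi$, we have
$o_i\le\norm{X(\Gamma_i-\Gamma_{i-1})}$. Hence
\begin{equation}
\label{eq:sum}
\sum_io_i^2\le\norm{X}^2 .
\end{equation}
Fix such an $i$ and write $\Gamma=\Gamma_i$. As $\Gamma\beta=0$, equation
\eqref{eq:flow} gives
$\norm{\Gamma\gamma}^2+\norm{\Gamma B\Gamma^\perp}^2=o_i^2$. The induction of
Step 1, applied to columns, gives
$\norm{\Gamma B(v)\gamma}\le(|v|+1)\rho^{|v|}o_i$. Therefore
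$\rho\norm{\Gamma T}\le(\ell+1)\kappa o_i$.

The range of $(I-T)B_cQ$ lies in $J_{\ell+1}\subseteq J_i$. Using $Q=TQ$, we get
\[
(I-T)BQ=\Gamma B\Gamma^\perp Q+\Gamma B(\Gamma T)Q-(\Gamma T)BQ .
\]
Multiplying the left side by $Q^\perp$ gives $Q^\perp BQ$, so
\[
\eta\le o_i+2\rho\norm{\Gamma T}\le3(\ell+1)\kappa\,o_i .
\]
There are $N-2\ell-1\ge144(\ell+1)^4\kappa^6$ values of $i$. Summing the squares
and using \eqref{eq:sum} gives $2a\eta\le\norm{X}$. By \eqref{eq:X}, it follows
that $a\eta\le\Delta$.

\emph{Step 3: conclusion.}
Since $a\ge2$, \eqref{eq:X} now gives $\langle B,X\rangle\ge\Delta^2/2$. So
$\Delta=\eta=0$, and $Q^\perp\beta=0$ by \eqref{eq:eta}. Thus $\theta$ vanishes
outside the range of $\iota$. Moreover $B_c\iota=TB_c\iota=\iota A_c$,
$\gamma=\iota\omega$ and $\beta^T\iota=\alpha^T$, so $g_\theta=f$.
Lemma~\ref{lem:balance} finishes the proof.
\end{proof}

We use the analytic curve selection lemma \citep[Chapter~8]{bochnak1998}. It says
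that if $p$ lies in the closure of a semialgebraic set $\mathcal{Z}$, then there
is a curve $p(t)$, real analytic near $0$, with $p(0)=p$ and
$p(t)\in\mathcal{Z}$ for all small $t>0$.

\begin{proof}[Proof of Theorem~\ref{thm:critical}]
Suppose the theorem fails for some $\xi$, and take counterexamples with
$\delta\to0$. At a critical point, $2\lambda\theta=-\nabla\Loss_y$. The gradient
is built from the vectors $B(v)\gamma$ and $B(u)^T\beta$ with $u,v\in\SN$, and
their outer products. So $\theta$ vanishes outside their span, which has
dimension at most $2|\SN|$, and its restriction to this span is still a critical
point. Passing to a subsequence, we may assume that $D$ is fixed and, by the
bound on the gain, that the counterexamples converge. Their limit $\theta_0$ is a
balanced $N$-fit of gain at most $\rho$ that is not in $\Can_D(f)$. By
Lemma~\ref{lem:rigid}, it suffices to show that $\langle B,X\rangle=0$ at
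$\theta_0$.

Fix a small ball around $\theta_0$ on which $g_\theta(s)\ne0$ for all $s\in\SN$
with $f(s)\ne0$. On this ball, both losses satisfy
\[
\err(\theta)^2=O\big(\Loss_{y^\star}(\theta)-\Loss_{y^\star}(\theta_0)\big).
\]
For admissible data with $\max_s|y_s-y^\star_s|\le\lambda$, they also satisfy
\[
\nabla\Loss_y-\nabla\Loss_{y^\star}=O(\lambda),\qquad
\frac{\partial\Loss_y}{\partial g_\theta(s)}=O(\err(\theta)+\lambda).
\]
Let $\mathcal{Z}$ be the set of triples $(\lambda,y,\theta)$ with $\lambda>0$,
with $y$ as above, and with $\theta$ a critical point in the ball. The gradients
are rational functions, so $\mathcal{Z}$ is semialgebraic. Take an analytic curve
$(\lambda(t),y(t),\theta(t))$ entering $\mathcal{Z}$ from
$(0,y^\star,\theta_0)$.

Along the curve, criticality gives $\nabla\Loss_{y^\star}=O(\lambda(t))$. The
analytic function $\lambda(t)$ is increasing for small $t>0$, so integration
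gives $\err(\theta(t))^2=O(t\lambda(t))$. Now pair the critical point equation
with $X$ and apply Lemma~\ref{lem:tangent}:
\[
2\lambda\,|\langle B,X\rangle|=O\big((\err+\lambda)\err\big)
=O\big(\lambda(t+\err)\big).
\]
Dividing by $\lambda$ and letting $t\to0$ gives $\langle B,X\rangle=0$ at
$\theta_0$, a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{thm:born}}
\label{app:born}

In this section the bond space may be an infinite-dimensional real Hilbert space,
with $\norm{B_c}$ the Hilbert--Schmidt norm. The layers are defined as before,
and $\dim F_i\le d^i$. We read $(R/n)^n$ as 1 when $n=0$.

\begin{lemma}
\label{lem:first}
If $\norm{B}^2\le R$, then
\[
\sum_{|s|=n}\norm{\Lambda_nB(s)\gamma}^2\le\norm{\gamma}^2(R/n)^n
\le\norm{\gamma}^2R^n/n! .
\]
If moreover $g_\theta$ vanishes on all strings shorter than $n$, then
$|g_\theta(s)|\le\norm{\beta}\norm{\gamma}(R/n)^{n/2}$ for $|s|=n$.
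\end{lemma}

\begin{proof}
We have $\Lambda_{i+1}B_c\Pi_i=\Lambda_{i+1}B_c\Lambda_i$. By induction, the sum
is at most $\norm{\gamma}^2\prod_{i<n}\norm{B\Lambda_i}^2$, and these $n$ factors
add up to at most $R$. Under the second hypothesis $\beta\perp V_{n-1}$, so
$g_\theta(s)=\beta^T\Lambda_nB(s)\gamma$.
\end{proof}

\begin{lemma}
\label{lem:borel}
If $\norm{\theta}<\infty$ and $g_\theta$ takes only integer values, then
$g_\theta$ has finite rank.
\end{lemma}

\begin{proof}
Compress $\theta$ to the closed span of the vectors $B(u)^T\beta$. This preserves
$g_\theta$, and ensures that $u\mapsto\beta^TB(u)x$ is a nonzero function for
every $x\ne0$. Let $R=\norm{B}^2$. If $x\neq0$ is an integer combination of
vectors $B(v)\gamma$, this function is integer valued. Applying
Lemma~\ref{lem:first} to $(\beta,B,x)$ at a shortest string in its support gives
$1\le\norm{\beta}\norm{x}e^{R/2}$. So all such $x$ have norm at least a fixed
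$c_0>0$.

Suppose the rank is infinite, so that $r_n=\dim V_n\to\infty$. For each $i$,
choose strings $v$ of length $i$ for which the vectors $\Lambda_iB(v)\gamma$ form
a basis of $F_i$, and put $a_v=\norm{\Lambda_iB(v)\gamma}^2$. By
Lemma~\ref{lem:first}, $\sum_va_v<\infty$. The chosen vectors $B(v)\gamma$ with
$|v|\le n$ generate a lattice of rank $r_n$. Its basis is block triangular with
respect to the layers, so by Hadamard's inequality its squared covolume is at
most $\prod_{|v|\le n}a_v$. By Minkowski's theorem, a lattice of rank $r$ and
covolume $\nu$ has a nonzero vector of norm at most $\sqrt r\,\nu^{1/r}$. Hence
\[
c_0^2\le r_n\Big(\prod_{|v|\le n}a_v\Big)^{1/r_n}.
\]
Fix $m$, and let $t_m=\sum_{|v|>m}a_v$. For $n>m$, the right side is at most
\[
r_n\Big(\prod_{|v|\le m}a_v\Big)^{1/r_n}
\Big(\frac{t_m}{r_n-r_m}\Big)^{1-r_m/r_n},
\]
which tends to $t_m$ as $n\to\infty$. Since $t_m\to0$, this contradicts $c_0>0$.
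\end{proof}

\begin{lemma}
\label{lem:roots}
Let $f$ and $\rho$ be as in Theorem~\ref{thm:born}. There are $n_1$ and a finite
set $\mathcal{H}$ of finite-rank functions $h$, each satisfying $h^2=f^2$ on
$\Sigma^*$, with the following property. For $N\ge n_1$, every Born $N$-fit of
norm at most $\rho$ agrees on $\SN$ with some $h\in\mathcal{H}$.
\end{lemma}

\begin{proof}
Multiplying all cores and boundary vectors by fixed nonzero constants preserves
ranks and changes norms by a bounded factor. After clearing denominators in this
way, we may assume that $f$ is integer valued, and that the fits under
consideration have squared norm at most some $R$. Choose $n_0$ such that
$2R(2R/n)^{n/2}<1$ for all $n>n_0$.

If $N\ge n_0$ and two such Born $N$-fits agree on $\Sigma^{\le n_0}$, then they
agree on $\SN$. Indeed, their difference is computed by a direct sum of squared
norm at most $2R$. By Lemma~\ref{lem:first}, its value at a shortest string of
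disagreement in $\SN$ would be a nonzero integer of absolute value less than 1.

The restriction of a fit to $\Sigma^{\le n_0}$ is one of finitely many patterns.
Call a pattern \emph{persistent} if it occurs for arbitrarily large $N$, and
choose $n_1\ge n_0$ so that only persistent patterns occur for $N\ge n_1$. By the
previous paragraph, a persistent pattern determines an integer-valued function
$h$ on $\Sigma^*$ with $h^2=f^2$. Every Born $N$-fit with this pattern and within
the norm bound agrees with $h$ on $\SN$.

It remains to show that $h$ has finite rank. Take fits $\theta_j$ with this
pattern and $N_j\to\infty$. Compress each to the sum of its layers, and embed
$F_i$ isometrically in the $i$th summand of $\bigoplus_{i\ge0}\R^{d^i}$. Then
$\gamma$ lies in summand $0$, and each $B_c$ maps summand $i$ into summands
$0,\dots,i+1$. So each amplitude is a fixed polynomial in finitely many entries.
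A subsequence converges entrywise, and its limit computes $h$. By Fatou's lemma
the limit has squared norm at most $R$, so Lemma~\ref{lem:borel} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:born}]
Choose $N_1\ge n_1$ above the thresholds of Theorems~\ref{thm:local}
and~\ref{thm:critical} for each of the finitely many targets $h\in\mathcal{H}$,
with gain bound $\rho$. Then $\theta_0$ is an $N$-fit of some $h\in\mathcal{H}$.
Every $N$-fit of $h$ is a Born $N$-fit of $f$, so (a) follows from
Theorem~\ref{thm:local}. The targets $h$ and $f$ give the same loss
\eqref{eq:born}, so (b) follows from Corollary~\ref{cor:flow}.
\end{proof}

\end{document}
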